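# Exactly Valid Online Conformal Prediction from One-Bit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** On exchangeable data, the errors of a smoothed online conformal predictor are independent Bernoulli variables with a prescribed mean $\alpha$. This property is called exact validity, and the conformal construction needs the true labels to achieve it. In this paper, we ask whether it can be achieved when the predictor only learns whether its set contained the label. We show that a predictor that is exactly valid from the first round can only output empty or full sets, and that this obstruction disappears after a single round. We design a predictor whose errors in rounds $2,3,\dots$ are exactly i.i.d. Bernoulli($\alpha$) for every exchangeable sequence. For i.i.d. scores with a positive density at the target quantile, its thresholds converge almost surely to that quantile, and its cumulative conditional coverage error has the optimal order $\sqrt T$.

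## 1 Introduction

Conformal prediction turns a scoring rule into prediction sets with a guaranteed error rate [2]. In the online setting, Vovk [1] proved that the errors of the smoothed conformal predictor are independent and that each has probability exactly $\alpha$. Thus the error rate stays correct after any history of errors, and the number of errors in any fixed set of rounds is binomial. Every statistical test applied to the error sequence has a known null distribution.

In many applications, the true label is never revealed. A system may learn that a shortlist contained a suitable item without learning which item it was [5]. Adaptive conformal inference (ACI) works with such one-bit feedback [3, 4, 5], but it controls only the long-run error frequency. Gollapudi et al. [5] point out that guarantees of this kind do not replace the per-round validity available under richer feedback. A predictor that tosses a coin between the empty set and the full set is exactly valid without any feedback, but it is uninformative [7]. To our knowledge, it has remained open whether an informative predictor can be exactly valid with one-bit feedback.

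We answer this question using an idea from adversarial attacks on bandits. In the action poisoning attack of Liu and Lai [8], the attacker cannot edit rewards. It randomizes between two actions so that the reward seen by the agent has a prescribed mean. Our predictor is in the same position: it cannot edit its errors, but it can randomize among thresholds. When the environment is unknown, Liu and Lai compute the mixing probability from estimates and bound the resulting bias. Exact validity allows no bias. We show that mixing probabilities with a leave-one-out property remove both the bias and the dependence between rounds.

Our contributions are as follows.

- We show that no informative one-bit predictor is exactly valid from round 1.
- We design a one-bit predictor that is exactly valid from round 2 on every exchangeable sequence. Its only input is $\alpha$.
- Under a local condition on the score distribution, we show that its cumulative conditional coverage error is $O(\sqrt T)$, which is optimal even with full feedback. Its thresholds converge almost surely, and the expected total number of empty or full sets is finite.
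- We give variants that are conservatively valid from round 1, that are exactly valid from round 1 under semi-bandit feedback, and that also control the error frequency on arbitrary sequences.

## 2 Related Work

We review the guarantees known under each type of feedback, and then the techniques on which we build.

**Full and semi-bandit feedback.** With full feedback, exact validity is due to [1]. Gui, Barber and Ma [9] show that the optimal cumulative conditional coverage error has order $\sqrt T$, and they determine the additional cost of pathwise coverage constraints. With semi-bandit feedback, the label is revealed whenever it is covered. In that model, [6] obtains $\tilde O(\sqrt T)$ regret and avoids undercoverage with high probability, while [10] obtains long-run coverage on adversarial data. Neither guarantees independent errors.

**One-bit feedback.** Stochastic approximation [11] estimates a quantile from binary responses, without a finite-sample coverage guarantee. ACI with decaying steps [4] combines long-run coverage with convergence to the quantile. Gollapudi et al. [5] combine pathwise long-run coverage with an efficiency regret of $\tilde O(T^{3/4})$, or $\tilde O(T^{2/3})$ when set costs are also observed. Their regularity assumptions differ from ours. None of these works provides exact validity.

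**Techniques.** Mixing actions to give the feedback a prescribed law is taken from [8]. Lemma 1 is modeled on Reich's reversibility proof [13] of Burke's theorem on the output of a queue [12]. For $\alpha=1/2$, the weights in Lemma 2 reduce to the bracket matching of Greene and Kleitman [14]. They are supported near the maximizer of a cumulative sum diagram, a standard object for current status data [15]. Lemma 3 uses unequal pairs of bits in the spirit of von Neumann [16], and our search routine is a batched up-and-down method [17].

## 3 Problem Setup

Fix $\alpha\in(0,1)$ and a scoring rule with values in $(0,1]$. In round $t$, the predictor chooses a threshold $\tau_t\in[0,1]$ and outputs all labels whose score is at most $\tau_t$. The true label has score $S_t$. The predictor observes only the error
$$E_t=\mathbf 1\{S_t>\tau_t\}.$$
The threshold may depend on past errors and on private randomness. We call the thresholds $0$ and $1$ *trivial*. They give the empty set, which always errs, and the full set, which never errs. We write $Q(1)=\alpha$, $Q(0)=1-\alpha$ and $\beta=\min(\alpha,1-\alpha)$.

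A predictor is *exactly valid from round $t_0$* if $E_{t_0},E_{t_0+1},\dots$ are i.i.d. with law $Q$ for every finite or infinite exchangeable score sequence. It is *conservatively valid* if, for every such sequence, the errors can be coupled with i.i.d. variables $\xi_t\sim Q$ so that $E_t\le\xi_t$ for all $t\ge1$. As in [1, 2], probabilities are taken over both the data and the randomization.

For i.i.d. scores with law $P$, let $p(\tau)=P(S>\tau)$. We measure efficiency by the cumulative conditional coverage error
$$\mathrm{Cost}(T)=\mathbb E\sum_{t=1}^T|p(\tau_t)-\alpha|.$$
Each trivial threshold costs at least $\beta$, so the coin-tossing predictor has linear cost. The following assumption is used only to bound the cost. Our validity results do not need it.

**Assumption 1.** The scores are i.i.d., and there are $q\in(0,1)$ and $L\ge1$ such that, for all $\tau\in[0,1]$,
$$|\tau-q|/L\le|p(\tau)-\alpha|\le L|\tau-q|.$$

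Assumption 1 holds for some $L$ whenever the distribution function has a finite positive derivative at its $(1-\alpha)$-quantile $q\in(0,1)$. Taking $\tau=0$ and $\tau=1$ shows that $\beta/L\le q\le1-\beta/L$. The predictor knows neither $q$ nor $L$. Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $L$ and may change from line to line.

## 4 Prediction Schemes and Cost Analysis

We first explain why ACI is not exactly valid. We then treat the white-box setting, in which $p$ is known, and the black-box setting, in which it is not. All proofs are in the appendices.

### 4.1 Overview of ACI

ACI uses the update $\tau_{t+1}=\tau_t+\eta_t(E_t-\alpha)$, with positive steps satisfying $\sum_t\eta_t=\infty$. Thresholds outside $[0,1]$ give trivial sets. A sufficiently long run of errors pushes the threshold above $1$, and the next round is then covered with certainty. Some finite error patterns therefore have probability zero, so ACI is not exactly valid from any round.

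### 4.2 White-box Prediction

Suppose that $p$ is known and that $p(u)>\alpha>p(v)$. Following [8], play $u$ with probability
$$\epsilon=\frac{\alpha-p(v)}{p(u)-p(v)}\tag{1}$$
and play $v$ otherwise. On i.i.d. scores with this $p$, the errors are i.i.d. with law $Q$.

If $p$ is replaced by an estimate in (1), the estimation error biases every round that uses it and makes those rounds dependent. At the start of the interaction, no scheme can avoid a bias.

**Proposition 1.** *Suppose that a one-bit predictor satisfies $\mathbb P(E_t=1)=\alpha$ for all $t\ge1$ and all score laws satisfying Assumption 1 with $L=2$. Then all its thresholds are trivial almost surely.*

### 4.3 Black-box Prediction

We now show that giving up validity in round 1 is enough. The predictor keeps a table of past observations and mixes thresholds according to that table. The mixing is designed so that the table remains independent of the errors from round 2 onward.

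**Leave-one-out mixing.** For a distribution $\gamma$ on $(0,1)$, a *$\gamma$-record* is a pair $(\tau,\mathbf 1\{S>\tau\})$, where $\tau\sim\gamma$ and $S\sim P$ are independent. Denote its law by $\Gamma_\gamma$. A *table* has slots $j=0,\dots,n$. Slot $j$ has a fixed distribution $\gamma_j$ and holds one record $z_j$, whose bit we denote by $x_j$. The table is *fresh* if its contents have law $\pi=\bigotimes_j\Gamma_{\gamma_j}$.

We use nonnegative weights $\epsilon_0(x),\dots,\epsilon_n(x),a_0(x),a_1(x)$ with two properties:

- **(W1)** $\epsilon_j(x)$ does not depend on $x_j$.
- **(W2)** $a_e(x)+\sum_{j:\,x_j=e}\epsilon_j(x)=Q(e)$ for $e=0,1$.

Property (W2) is the analogue of (1), with the stored bits in place of the unknown probabilities. It implies that the weights sum to one.

One *step* proceeds as follows. With probability $\epsilon_j(x)$, the predictor selects slot $j$, plays $\tau_t\sim\gamma_j$ and overwrites $z_j$ with $(\tau_t,E_t)$. With probability $a_e(x)$, it plays the trivial threshold $1-e$, which forces $E_t=e$, and leaves the table unchanged.

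**Lemma 1.** *Suppose that the table is fresh and independent of $S_t\sim P$. Let $Z'$ be the table after the step and $Y$ the overwritten record. Writing $x$ for the bits of $z$,*
$$\mathbb P(E_t=e,\ \text{slot }j,\ Z'\in dz,\ Y\in dy)=\pi(dz)\,\epsilon_j(x)\mathbf 1\{x_j=e\}\,\Gamma_{\gamma_j}(dy),\tag{2}$$
$$\mathbb P(E_t=e,\ \text{trivial},\ Z'\in dz)=\pi(dz)\,a_e(x).\tag{3}$$
*Consequently, $E_t\sim Q$, and $Z'$ is fresh and independent of $E_t$.*

A fixed fresh table therefore yields exactly i.i.d. errors forever. To make the predictor efficient, we need weights that favor good thresholds, and we need the table to grow.

**Choice of the weights.** Slots $1,\dots,n$ will be ordered from small thresholds to large ones, and slot $0$ is a spare. Define
$$H_i=\sum_{j=1}^i(x_j-\alpha)\quad(0\le i\le n),\qquad M=\max_{0\le i\le n}H_i.$$
This path tends to rise before the quantile and to fall after it. For $1\le j\le n$, set
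$$\ell_j=\max_{0\le i\le j-1}H_i-H_{j-1},\qquad r_j=\max_{j\le i\le n}H_i-H_j,\qquad \epsilon_j=\big(\min\{1-\alpha-\ell_j,\ \alpha-r_j\}\big)_+.\tag{4}$$
Only slots near the top of the path receive weight. The remaining weights are defined by
$$b_1=(\alpha-M)_+,\quad b_0=(1-\alpha-M+H_n)_+,\quad \epsilon_0=\min(b_0,b_1),\quad a_e=b_e-\epsilon_0\mathbf 1\{x_0=e\}.\tag{5}$$

**Lemma 2.** *For every $n\ge0$, the weights (4)–(5) satisfy (W1) and (W2). Moreover, $\alpha(1-\alpha)-a_0(x)a_1(x)\ge\kappa:=\beta^2/2$ for every $x$.*

By (5), no trivial threshold is used when the top of the path is at least one unit above both endpoints.

**Growing the table.** Overwritten records are a natural source of new slots. We cannot simply keep them all, because the event that a slot is selected depends on the table. We thin them so that this dependence cancels.

From now on, let
$$\gamma_j=\tfrac12\delta_{u_j}+\tfrac12g,$$
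where $u_j\in(0,1)$ is the *anchor* of slot $j$ and $g$ is a density shared by all slots. A record in slot $j$ is *exploratory* if its threshold differs from $u_j$.

A *block* consists of two consecutive steps. Suppose that its two errors differ, that some record was overwritten in the block, and that the last such record $Y$ is exploratory. We then *release* $Y$ with probability
$$\frac{\kappa}{\alpha(1-\alpha)-a_0(x)a_1(x)},\tag{6}$$
where $x$ denotes the bits at the end of the block. In all other cases nothing is released. The *output* of the block consists of its two errors and the released record, if any.

**Lemma 3.** *Suppose that a block starts with a fresh table and uses new i.i.d. scores. Then the final table is fresh and independent of the output. The two errors have law $Q\otimes Q$. For $e\ne e'$, the probability that the errors are $(e,e')$ and a record in $dy$ is released equals $\frac\kappa2\Gamma_g(dy)$.*

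Thus each block releases a record with probability $\kappa$. The released records are $g$-records, and their values are independent of both the errors and the table.

We convert them into $g'$-records by rejection sampling: a record with threshold $\tau$ is accepted with probability $g'(\tau)/(Kg(\tau))$, where $K=\sup g'/g$. Each accepted record takes $2K/\kappa$ rounds in expectation.

**The predictor.** Epoch $k$ has a center $m_k$ and a scale $h_k=2^{-k}$. Its shared density on $(0,1)$ is
$$g_k(\tau)\propto f_k\Big(\frac{|\tau-m_k|}{h_k}\Big),\qquad f_k(u)=(1+u)^{-5/2}\Big(1+\frac u{R_k}\Big)^{-2},\qquad R_k=(k+1)^3.\tag{7}$$
The exponent $5/2$ is above $2$, which keeps the mean distance from the center of order $h_k$. It is below $3$, which leaves enough anchors on both sides of $q$ to confine the top of the path. The second factor makes distant thresholds rare enough for almost sure convergence.

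> **Algorithm 1: One-bit conformal prediction**
>
> **Round 1.** Set $m_0=1/2$. Create a table with only slot $0$, anchor $u_0=1/2$ and shared density $g_0$. Play $\tau_1\sim\gamma_0$ and store $(\tau_1,E_1)$.
>
> **Epoch $k=0,1,2,\dots$** Run blocks with the current table until the two tasks below have been completed in order. Each released record is used once.
>
> 1. **Search.** Divide $[0,1)$ into half-open cells of length $h_k$. To test a cell, obtain $4^k$ records with thresholds uniform on it by rejection sampling. The cell *points right* if more than $\alpha4^k$ of their bits equal $1$, and *points left* otherwise. Start at the cell containing $m_k$. Test the current cell and move to the neighbor to which it points. Stop when that neighbor does not exist or has already been tested. Let $m_{k+1}$ be the midpoint of the last tested cell.
> 2. **Rebuild.** Let $n=4^{k+1}$. Obtain pairs of $g_{k+1}$-records, indexed by $j=0,\dots,n$, by rejection sampling. Let $u_j$ be the threshold of the first record of pair $j$. Let $z_j$ be one of the two records, chosen by a fair coin. Sort slots $1,\dots,n$ by increasing anchor. This is the table of epoch $k+1$, with shared density $g_{k+1}$.

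**Theorem 1.** *Algorithm 1 is exactly valid from round 2.*

We now turn to the cost. Let $T_k$ be the number of rounds in epoch $k$, and let $D_k=1+|m_k-q|/h_k$. Let $\mathcal F_k$ be generated by $m_0,\dots,m_k$, by $T_0,\dots,T_{k-1}$, and by the errors of epochs $0,\dots,k-1$. The first-round error and the table are not among these generators.

The next lemma shows that the centers are accurate and that the epochs are not too long.

**Lemma 4.** *Under Assumption 1, $\mathbb E[T_k\mid\mathcal F_k]\le C4^kD_k^6$. For every $\lambda>0$, $\sup_k\mathbb E e^{\lambda D_k}$ is bounded by a constant depending only on $\lambda$ and $L$.*

We then show that the weights (4) select thresholds close to $q$.

**Lemma 5.** *Under Assumption 1, let $\tau$ be the first threshold of epoch $k$. For $r=1,2,3$,*
$$\mathbb E\big[|\tau-q|^r\mid\mathcal F_k\big]\le Ce^{CD_k}R_k^{(r-3/2)_+}h_k^r.$$

Combining these lemmas gives the cost bound.

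**Theorem 2.** *Under Assumption 1, for all $T\ge2$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T|\tau_t-q|\le C\sqrt T,\qquad \mathbb E\sum_{t=1}^T|\tau_t-q|^2\le C\log^{5/2}T,\qquad \mathbb E\sum_{t=1}^\infty|\tau_t-q|^3\le C.$$
*In particular, $\mathrm{Cost}(T)\le C\sqrt T$, $\tau_t\to q$ almost surely, and the expected number of trivial thresholds over the infinite horizon is at most $C$.*

If the expected set size is Lipschitz in the threshold, the cumulative excess size is also $O(\sqrt T)$. The lower bound of order $\sqrt T$ on the cost is known over all nonatomic laws [9]. A standard two-point argument shows that it persists under Assumption 1.

**Proposition 2.** *For every $T$ and every predictor, even one that observes all past scores, some law satisfying Assumption 1 with $L=2$ gives $\mathrm{Cost}(T)\ge\beta\sqrt T/32$.*

Finally, three small modifications give further guarantees.

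**Corollary 1.** *Each of the following is achieved by a predictor that also satisfies the bounds of Theorem 2.*

*(a) Conservative validity with one-bit feedback, where the errors differ from an i.i.d. sequence in at most one round.*

*(b) Exact validity from round 1 with semi-bandit feedback.*

*(c) Exact validity from round 2 with one-bit feedback, together with the following guarantee for arbitrary, possibly adaptive, scores. For each $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Big|\sum_{t=1}^T(E_t-\alpha)\Big|\le2+\sqrt{T\log T}+\sqrt{(T/2)\log(2/\delta)}.$$

A failure probability is necessary in (c), since exact validity gives every finite error pattern positive probability.

## 5 Numerical Examples

We illustrate the construction with two exact calculations.

**One slot.** Let $\alpha=1/2$ and $n=0$, and let the stored bit have unknown mean $\mu$. With probability $1/2$, a step uses the slot. Otherwise, it forces the error to be the opposite of the stored bit. The event $E_2=E_3=1$ splits into four cases.

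| Types of the two steps | slot, slot | slot, trivial | trivial, slot | trivial, trivial |
|---|---|---|---|---|
| Probability | $\mu^2/4$ | $0$ | $(1-\mu)\mu/4$ | $(1-\mu)/4$ |

The sum is $1/4$ for every $\mu$, as Lemma 1 requires.

**Five ordered slots.** Let $\alpha=1/3$ and $(x_1,\dots,x_5)=(1,0,1,0,0)$.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $H_j$ | $2/3$ | $1/3$ | $1$ | $2/3$ | $1/3$ |
| $\ell_j$ | $0$ | $0$ | $1/3$ | $0$ | $1/3$ |
| $r_j$ | $1/3$ | $2/3$ | $0$ | $0$ | $0$ |
| $\epsilon_j$ | $0$ | $0$ | $1/3$ | $1/3$ | $1/3$ |

The slots holding a one have total weight $1/3$, and those holding a zero have total weight $2/3$. No trivial threshold is needed.

## 6 Conclusion

We have determined when exact validity is attainable with one-bit feedback. From round 1, it forces trivial sets. From round 2, it is compatible with almost sure convergence and with the optimal $O(\sqrt T)$ cost. Our construction treats one level $\alpha$ and a fixed scoring rule, and we have not optimized its constants. In particular, the release rate $\beta^2/2$ is small when $\alpha$ is small. Finding the optimal dependence on $\alpha$ and $L$ is left for future work.

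## Appendix A: Proof of Proposition 1

For $0\le\theta\le1/2$, let $P_\theta$ have density $1+\theta(2s-1)$ on $(0,1]$. It satisfies Assumption 1 with $L=2$, and
$$p_\theta(\tau)=1-\tau+\theta\tau(1-\tau).\tag{8}$$
While only trivial thresholds are played, the feedback does not depend on the scores. Suppose that $t$ is the first round in which a nontrivial threshold has positive probability. Then $\tau_t$ has the same distribution under every score law. By (8),
$$\mathbb P_{1/2}(E_t=1)-\mathbb P_0(E_t=1)=\tfrac12\mathbb E[\tau_t(1-\tau_t)]>0,$$
which is a contradiction. ∎

## Appendix B: Proof of Lemma 1

Let $Z$ be the initial table. Let $Y'$ be the record that would be written if slot $j$ were selected. The pair $(Z,Y')$ has law $\pi\otimes\Gamma_{\gamma_j}$, and given this pair, slot $j$ is selected with probability $\epsilon_j$.

Exchanging $Z_j$ and $Y'$ preserves the law of the pair. By (W1), it also preserves $\epsilon_j$. On the event that slot $j$ is selected, the exchanged pair is $(Z',Y)$, and $E_t$ is bit $j$ of $Z'$. This proves (2).

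Equation (3) holds because a trivial step leaves the table unchanged. Integrating (2) over $y$, summing over $j$ and adding (3), we obtain from (W2) that
$$\mathbb P(E_t=e,\ Z'\in dz)=Q(e)\,\pi(dz).\qquad∎$$

## Appendix C: Proof of Lemma 2

The quantity $\ell_j$ depends only on $x_1,\dots,x_{j-1}$, and $r_j$ depends only on $x_{j+1},\dots,x_n$. Neither $b_0$ nor $b_1$ depends on $x_0$. This proves (W1).

**Slots holding a one.** Let $A_j=\max_{i\le j}H_i$. The intervals $[A_{j-1},A_j]$ partition $[0,M]$ up to endpoints, and only those with $x_j=1$ can have positive length. We claim that, when $x_j=1$, the weight $\epsilon_j$ is the length of
$$[A_{j-1},A_j]\cap[M-\alpha,M].$$
If $\ell_j\ge1-\alpha$, both quantities vanish. Otherwise $A_j=H_j$, $H_j-A_{j-1}=1-\alpha-\ell_j$ and $M=H_j+r_j$. The length is then
$$\big(H_j-\max\{A_{j-1},M-\alpha\}\big)_+=\big(\min\{1-\alpha-\ell_j,\ \alpha-r_j\}\big)_+.$$
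Summing gives $\sum_{j\ge1:\,x_j=1}\epsilon_j=\min(\alpha,M)=\alpha-b_1$.

**Slots holding a zero.** Let $B_j=\max_{i\ge j}H_i$. The intervals $[B_j,B_{j-1}]$ partition $[H_n,M]$, and only those with $x_j=0$ can have positive length. When $x_j=0$, the weight $\epsilon_j$ is the length of
$$[B_j,B_{j-1}]\cap[M-(1-\alpha),M].$$
Indeed, if $r_j\ge\alpha$, both quantities vanish. Otherwise $B_{j-1}=H_{j-1}$, $H_{j-1}-B_j=\alpha-r_j$ and $M=H_{j-1}+\ell_j$, which again gives (4). Summing gives $\sum_{j\ge1:\,x_j=0}\epsilon_j=\min(1-\alpha,M-H_n)=1-\alpha-b_0$.

By (5), $a_e\ge0$ and $a_e+\epsilon_0\mathbf 1\{x_0=e\}=b_e$. This proves (W2).

Finally, $b_e\le Q(e)$, so $\epsilon_0\le\beta$ and $\max(b_0,b_1)\le1-\beta$. Hence
$$a_0a_1=b_0b_1-\epsilon_0b_{1-x_0}\le\epsilon_0(1-\beta)-\epsilon_0^2.$$
Since $\alpha(1-\alpha)=\beta(1-\beta)$, we get
$$\alpha(1-\alpha)-a_0a_1\ge(\beta-\epsilon_0)(1-\beta)+\epsilon_0^2\ge(\beta-\epsilon_0)^2+\epsilon_0^2\ge\beta^2/2.\qquad∎$$

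## Appendix D: Proof of Lemma 3

By two applications of Lemma 1, the errors and the final table have joint law $Q\otimes Q\otimes\pi$.

The restriction of $\Gamma_{\gamma_j}$ to exploratory records is $\frac12\Gamma_g$ for every $j$. By (2) and (W2), a single step has error $e$, ends in $dz$ and overwrites an exploratory record in $dy$ with probability
$$\pi(dz)\,\big(Q(e)-a_e(x)\big)\,\tfrac12\Gamma_g(dy).$$

Now fix errors $e\ne e'$. The last overwritten record comes either from the second step, or from the first step when the second is trivial. Consider the event that it is exploratory and lies in $dy$, and that the final table lies in $dz$. The two cases have total probability
$$\pi(dz)\Big[Q(e)\big(Q(e')-a_{e'}(x)\big)+\big(Q(e)-a_e(x)\big)a_{e'}(x)\Big]\tfrac12\Gamma_g(dy).$$
The bracket equals $\alpha(1-\alpha)-a_0(x)a_1(x)$. Multiplying by (6), which is at most one by Lemma 2, gives $\pi(dz)\frac\kappa2\Gamma_g(dy)$.

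By subtraction, the event with errors $(e,e')$, no release and final table in $dz$ has probability $\pi(dz)\big(\alpha(1-\alpha)-\kappa/2\big)$. When the errors are equal, nothing is released. In every case, the dependence on $z$ is only through $\pi(dz)$, which proves independence. ∎

## Appendix E: Proof of Theorem 1

**I.i.d. scores.** Let $P$ be any law on $(0,1]$. Each $g_k$ is bounded above and away from zero, so every epoch ends almost surely. An epoch ends at a stopping time, so the later scores are i.i.d. and independent of the past. We prove the following statement by induction.

> $(I_k)$ Given $\mathcal F_k$ and the anchors, the initial table of epoch $k$ is fresh. If $k\ge1$, then given $\mathcal F_k$, the anchors before sorting are i.i.d. with density $g_k$.

Statement $(I_0)$ holds by the choice of $\tau_1$, since $\mathcal F_0$ is trivial.

Assume $(I_k)$, and imagine running blocks with this table forever. Condition on $\mathcal F_k$ and the anchors. By Lemma 3, the outputs $O_1,O_2,\dots$ are i.i.d., with a law that does not depend on the anchors. Also, the table after $b$ blocks is fresh and independent of $O_1,\dots,O_b$. Let $\omega$ denote the independent coins used by the search and the rebuild. We obtain:

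> $(*)$ Given $\mathcal F_k,O_1,\dots,O_b,\omega$, the anchors and the table after $b$ blocks have the law described in $(I_k)$.

These conditioning variables determine whether epoch $k$ has a block $b+1$, the round at which it starts, and all earlier errors from round 2 onward. By $(*)$ and Lemma 3, the errors in that block have conditional law $Q\otimes Q$.

To prove $(I_{k+1})$, condition on $\mathcal F_k$. By Lemma 3, the released records form an i.i.d. sequence with law $\Gamma_{g_k}$, independent of the errors and the release times. The search consumes this sequence up to a stopping time, so the remaining records are again i.i.d. Given $m_{k+1}$, rejection sampling turns them into i.i.d. $g_{k+1}$-records whose values are independent of the acceptance times. Hence, given $\mathcal F_{k+1}$, the records used in the rebuild are i.i.d. with law $\Gamma_{g_{k+1}}$.

Given the first threshold $u_j$ of pair $j$, a fair choice between its two records has law
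$$\tfrac12\Gamma_{\delta_{u_j}}+\tfrac12\Gamma_{g_{k+1}}=\Gamma_{\gamma_j}.$$
Different pairs are independent, and sorting uses only the anchors. This proves $(I_{k+1})$.

Thus every block has errors with law $Q\otimes Q$, conditionally on all earlier errors from round 2 onward. It follows that $E_2,E_3,\dots$ are i.i.d. with law $Q$.

**Exchangeable scores.** Fix $T$ and a pattern $w=(w_2,\dots,w_T)$, and write $Q(w)=\prod_tQ(w_t)$. Let $\varphi(s_1,\dots,s_T)$ be the probability, over the private randomness, that the predictor produces this pattern on the given scores. Applying the i.i.d. result to $P=\sum_i\lambda_i\delta_{s_i}$ and using homogeneity gives
$$\sum_{i_1,\dots,i_T}\lambda_{i_1}\cdots\lambda_{i_T}\,\varphi(s_{i_1},\dots,s_{i_T})=Q(w)\Big(\sum_i\lambda_i\Big)^T\qquad\text{for all }\lambda\in[0,\infty)^T.$$
Comparing the coefficients of $\lambda_1\cdots\lambda_T$ shows that the average of $\varphi$ over all permutations of $(s_1,\dots,s_T)$ equals $Q(w)$. Therefore $\mathbb E\varphi(S_1,\dots,S_T)=Q(w)$ for every exchangeable law. ∎

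## Appendix F: Proof of Lemma 4

Condition on $\mathcal F_k$. Each cell is tested at most once, so we may assign independent test results to all cells in advance. Define the *distance* of a cell as the absolute difference between its index and the index of the cell containing $q$.

On a cell at distance $i\ge2$, the function $p-\alpha$ has the sign of $q-\tau$ and magnitude at least $(i-1)h_k/L$. Since $4^kh_k^2=1$, Hoeffding's inequality shows that this cell points away from $q$ with probability at most $e^{-2(i-1)^2/L^2}$.

Let $W\ge1$ be the smallest integer such that all cells at distance greater than $W$ point toward $q$. For $w\ge2$,
$$\mathbb P(W\ge w\mid\mathcal F_k)\le2\sum_{i\ge w}e^{-2(i-1)^2/L^2}.\tag{9}$$

**Accuracy.** The search moves in one direction until it stops. Suppose that it stops at a cell at distance at least $W+2$. This cell points to an existing neighbor at distance at least $W+1$, which must be the previously tested cell. That neighbor then pointed away from $q$, contradicting the definition of $W$.

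Hence $|m_{k+1}-q|\le(W+2)h_k$, and so $D_{k+1}\le2W+5$. Together with (9) and $D_0\le2$, this bounds all exponential moments of $D_k$ uniformly in $k$.

**Duration.** The search starts at distance at most $D_k$ and never exceeds distance $\max(D_k,W+1)$. Put $V=2D_k+W+2$. At most $V$ cells are tested, and all of them lie within $Vh_k$ of $m_k$.

Since $(1+u)^{-9/2}\le f_k(u)\le(1+u)^{-5/2}$, the normalizing constant in (7) satisfies
$$ch_k\le\int_0^1f_k(|\tau-m_k|/h_k)\,d\tau\le Ch_k.\tag{10}$$
For the lower bound, integrate over an interval of length $h_k/2$ adjacent to $m_k$. It follows that the rejection constant of every tested cell is at most $CV^{9/2}$.

For the rebuild, $R_{k+1}\le8R_k$ gives
$$f_{k+1}(2u)\le16f_k(u)\le16(1+V)^{9/2}f_k(u+V).$$
Take $u=|\tau-m_{k+1}|/h_k$, so that $|\tau-m_k|/h_k\le u+V$. Since $f_k$ is decreasing, (10) yields $\sup g_{k+1}/g_k\le CV^{9/2}$.

The epoch needs at most $C4^kV$ accepted records. Given the test results, each takes $2K/\kappa\le CV^{9/2}$ rounds in expectation, because waiting times in rejection sampling are independent of the accepted values. By (9),
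$$\mathbb E[T_k\mid\mathcal F_k]\le C4^k\,\mathbb E[V^{11/2}\mid\mathcal F_k]\le C4^kD_k^6.\qquad∎$$

## Appendix G: Proof of Lemma 5

Condition on $\mathcal F_k$ and drop the index $k$. We may assume that $k\ge1$ and $2Rh<\beta/L$, since the finitely many other epochs are covered by enlarging $C$. The table has the law in $(I_k)$, with $n=h^{-2}$.

**Draws from the shared density.** Splitting the integral at $R$ gives
$$\int_0^\infty u^rf(u)\,du\le CR^{(r-3/2)_+}\qquad(r=1,2,3).$$
By (10), a draw $\theta\sim g$ therefore satisfies
$$\mathbb E|\theta-q|^r\le CD^rR^{(r-3/2)_+}h^r.\tag{11}$$
In particular, $\bar p=\mathbb Ep(\theta)$ satisfies $|\bar p-\alpha|\le C_0Dh$ for a constant $C_0$.

**Draws from the anchors.** If $b_0=b_1=0$, let $U$ be the largest value of $|u_j-q|/h$ among slots with $\epsilon_j>0$. Otherwise, let $U=1/h$. The played threshold is either a new draw from $g$ or lies within $hU$ of $q$. Hence
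$$\mathbb E|\tau-q|^r\le\mathbb E|\theta-q|^r+h^r\,\mathbb EU^r.\tag{12}$$

Let $v_0=\max(1,2LC_0)D$. We claim that
$$\mathbb P(U>2v)\le Ce^{-c\sqrt v}\qquad\text{for }v_0\le v\le R.\tag{13}$$

Put $\delta=vh/(4L)\le1/4$. Given the anchors, the bits are independent. Every slot with $u_j>q+vh$ has a bit with mean
$$\tfrac12\big(p(u_j)+\bar p\big)\le\alpha+\tfrac12\big(C_0Dh-vh/L\big)\le\alpha-\delta.$$
Among slots $1,\dots,n$, let $j_0$ be the number of anchors at most $q+vh$. Let $N$ be the number in $(q+vh,q+2vh]$, and put $X_i=H_{j_0+i}-H_{j_0}$.

If $\epsilon_j>0$ for some $j\ge1$ with $u_j>q+2vh$, then $\ell_j<1$. This gives $X_i>-1$ for $i=j-1-j_0\ge N$. If $b_0>0$, then $M-H_n<1$, which gives $X_i>-1$ for $i=n-j_0\ge N$.

Hoeffding's lemma states that $\mathbb Ee^{\lambda(x-\mathbb Ex)}\le e^{\lambda^2/8}$ for $x\in[0,1]$. Thus, given the anchors, $\exp(4\delta X_i+2\delta^2i)$ is a nonnegative supermartingale starting at one. Its maximal inequality gives
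$$\mathbb P(\exists\,i\ge N:\ X_i>-1\mid\text{anchors})\le e^{4\delta-2\delta^2N}.$$

The count $N$ is binomial with parameters $n$ and $G$, where $G$ is the $g$-mass of $(q+vh,q+2vh]$. This interval lies in $(0,1)$ and within $3vh$ of $m$. Since $1\le v\le R$, (7) and (10) give $G\ge cv^{-3/2}$. Using $1-e^{-2\delta^2}\ge\delta^2$, we obtain
$$\mathbb Ee^{4\delta-2\delta^2N}\le e^{1-nG\delta^2}\le e^{1-c\sqrt v}.$$

For the left side, sum $\alpha-x_j$ over the slots with $u_j<q-vh$, in decreasing order of anchor. These increments have mean at most $-\delta$. A slot of positive weight has $r_j<1$, and $b_1>0$ implies $M-H_0<1$. The same argument therefore bounds the probability that $b_1>0$ or that some slot $j\ge1$ with $u_j<q-2vh$ has positive weight. This proves (13).

If $v_0\le R$, integrating (13) and using $U\le1/h$ gives
$$\mathbb EU^r\le(2v_0)^r+C+C8^ke^{-c(k+1)^{3/2}}\le CD^r.$$
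If $v_0>R$, then $U^r\le8^k\le e^R\le e^{CD}$. Substituting these bounds and (11) into (12) completes the proof. ∎

## Appendix H: Proof of Theorem 2

Condition on $\mathcal F_k$ and on the event that epoch $k$ has a block $b+1$. By $(*)$ and Lemma 1, each threshold in that block has the same law as the first threshold $\tau$ of the epoch given $\mathcal F_k$. Summing over $b$ gives
$$\mathbb E\Big[\sum_{t\in\text{epoch }k}|\tau_t-q|^r\ \Big|\ \mathcal F_k\Big]=\mathbb E[T_k\mid\mathcal F_k]\cdot\mathbb E\big[|\tau-q|^r\mid\mathcal F_k\big].$$
By Lemmas 4 and 5, the expectation of this quantity is at most $C2^{(2-r)k}R_k^{(r-3/2)_+}$. For $r=1,2,3$, these bounds are respectively
$$C2^k,\qquad C(k+1)^{3/2},\qquad C(k+1)^{9/2}2^{-k}.$$

For $k\ge1$, epoch $k-1$ lasts more than $4^k$ rounds. Hence only epochs with $k\le\log_4T$ meet the first $T$ rounds. Summing over these epochs for $r=1,2$, and over all epochs for $r=3$, proves the three bounds. Round 1 adds at most one to each.

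The cost bound follows from Assumption 1. The bound for $r=3$ implies that $\tau_t\to q$ almost surely. It also bounds the expected number of trivial thresholds, since each contributes at least $(\beta/L)^3$ to the sum. ∎

## Appendix I: Proof of Proposition 2

Take $P_0$ and $P_\theta$ from Appendix A, with $\theta=1/(2\sqrt T)$. For every $\tau$, either $|p_0(\tau)-\alpha|\ge\beta/2$ or $\tau(1-\tau)\ge\beta/4$. By (8), in both cases
$$|p_0(\tau)-\alpha|+|p_\theta(\tau)-\alpha|\ge\theta\beta/4.$$
We have $\mathrm{KL}(P_\theta\|P_0)\le\chi^2(P_\theta\|P_0)=\theta^2/3$. By Pinsker's inequality, for $t\le T$ the two laws of $\tau_t$ are within total variation distance $\sqrt{T\theta^2/6}<1/2$. The two costs therefore sum to at least $T\theta\beta/8=\beta\sqrt T/16$. ∎

## Appendix J: Proof of Corollary 1

**(a)** Draw private i.i.d. coins $\xi_t\sim Q$, and let $\sigma$ be the first round with $\xi_\sigma=1$. Output the full set before round $\sigma$, and start Algorithm 1 in round $\sigma$. Since $\sigma$ is independent of the scores, Theorem 1 shows that
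$$\xi_1,\dots,\xi_\sigma,E_{\sigma+1},E_{\sigma+2},\dots$$
is i.i.d. with law $Q$. This sequence dominates the errors and agrees with them outside round $\sigma$. The delay adds at most $1/\alpha$ to each bound in Theorem 2.

**(b)** Use the coin-tossing predictor until it first outputs the full set, in round $\sigma$. This reveals $S_\sigma$. Draw $\theta\sim\gamma_0$ privately, store $(\theta,\mathbf 1\{S_\sigma>\theta\})$ in slot $0$, and start epoch $0$. The first $\sigma$ errors are determined by the private coins. Given these coins, the later errors are i.i.d. with law $Q$ by Theorem 1. The expected delay is $1/(1-\alpha)$.

**(c)** We adapt the truncation of [9], using coin tosses in place of forced outcomes. Start Algorithm 1 in round 1. For $t\ge2$, let $\Delta_t$ be the sum of $E_s-\alpha$ over the rounds $2\le s<t$ in which Algorithm 1 was used. If $|\Delta_t|\le\sqrt{t\log t}$, use Algorithm 1 in round $t$. Otherwise, pause it and use the coin-tossing predictor.

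For any scores, $|\Delta_{T+1}|\le\sqrt{T\log T}+1$. The centered errors of the paused rounds form a martingale difference sequence whose terms have conditional range at most one. By the Azuma–Hoeffding inequality, their sum has magnitude at most $\sqrt{(T/2)\log(2/\delta)}$ with probability at least $1-\delta$. Adding round 1 proves the stated bound.

For i.i.d. scores, the decision to pause is made before the current score is used. The scores passed to Algorithm 1 are therefore i.i.d. and independent of the coin tosses. From round 2 onward, the errors interleave two independent i.i.d. sequences with law $Q$, by a rule that depends only on entries already read. They are thus i.i.d. with law $Q$. The last argument of Appendix E applies to any predictor, and it extends this conclusion to exchangeable scores.

Finally, for i.i.d. scores, Hoeffding's maximal inequality shows that round $t$ is paused with probability at most $2e^{-2\log t}=2/t^2$. The pauses therefore add only a constant to each bound in Theorem 2. ∎
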